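\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\boldsymbol{1}}
\allowdisplaybreaks

\title{Sharp Maximal Inequalities for $k$-wise Independent Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basu and Kuchibhotla (2025) bounded the expected $L_\infty$ norm of the mean of $n$ independent centered random vectors in $\mathbb{R}^p$ in terms of a marginal variance bound $\sigma^2$ and an $L_q$ bound $B$ on the envelope. We determine how far the independence assumption can be relaxed. For all $1\le k\le n$, $p\ge1$, $q\in[1,\infty]$ and $0<\sigma\le B$, the worst case over $k$-wise independent vectors equals, up to universal constants, the worst case over independent vectors plus
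\[
\min\Big\{B,\ \sigma\min_{m,l\ge0,\ 1\le m+2l\le k}\big(p/\tbinom nl\big)^{1/(2m+2l)}\Big\}.
\]
The lower bound comes from vectors with Bernoulli components. The upper bound comes from a comparison with independent vectors that holds for all centered marginal laws with finite variance, and it can be smaller than the usual moment bound by a power of $p$. In the sub-Gaussian regime, where $q>2$, $p\to\infty$ and $(B/\sigma)^2(\ln p/n)^{1-2/q}\to0$, we also find the exact leading constant when $k/\ln p$ has a positive limit. It equals the constant for independent vectors if and only if this limit is at least one.
\end{abstract}

\section{Introduction and Motivation}
Let $W_1,\ldots,W_n$ be observations in a measurable space and let $f_1,\ldots,f_p$ be real-valued functions on it. Write $X_i(j)=f_j(W_i)-\E[f_j(W_i)]$. The largest error made in replacing the $p$ expectations by sample averages has mean
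\[
\E\|\bar\bX\|_\infty=\E\left[\max_{1\le j\le p}\left|\frac1n\sum_{i=1}^nX_i(j)\right|\right].
\]
Each step of a chaining argument calls for a bound on such a quantity. For independent observations, \citet{BK} studied its largest possible value when the marginal variances are at most $\sigma^2$ and the envelope $\|\bX_i\|_\infty$ has $L_q$ norm at most $B$. Their upper bound was slightly refined by \citet{Chang}, who also matched it from below unless $\sigma$ is very small. So there is little room to strengthen the conclusion. We ask how much the hypothesis of independence can be weakened.

Random vectors are \emph{$k$-wise independent} if any $k$ of them are independent. Samples produced by hash functions, by orthogonal arrays, or from a short random seed often have this property and are far from independent. The standard way to analyze them is to note that moments of order at most $k$ are the same as under independence, and then to apply Markov's inequality and the union bound \citep{BR,SSS,Skorski}. This method can lose a power of $p$ in the present problem, already for bounded vectors (Section~\ref{sec:moments}).

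We obtain three results.
\begin{itemize}
\item[(1)] The worst case under $k$-wise independence is characterized up to universal constants, for all $n,p,k$, all $q\ge1$ and all $\sigma\le B$ (Theorem~\ref{thm:main}). It is the independent worst case plus an explicit term that does not depend on $q$.
\item[(2)] The upper bound holds separately for each choice of centered marginal laws with finite variance (Theorem~\ref{thm:compare}). It rests on a Fuk--Nagaev type inequality for $k$-wise independent variables and on the selector process theorem of \citet{PP}.
\item[(3)] In the sub-Gaussian regime, with $k/\ln p\to\kappa\in(0,\infty]$, the worst case is asymptotic to $\psi(\kappa)\sigma\sqrt{2\ln p/n}$ for an explicit function $\psi$, and $\psi(\kappa)=1$ exactly when $\kappa\ge1$ (Theorem~\ref{thm:constant}).
\end{itemize}

Section~\ref{sec:problem} sets up the problem and states the characterization. Section~\ref{sec:lower} gives the examples, all of which have a bounded envelope. Section~\ref{sec:upper} gives the upper bounds and then finds how much independence the bound of \citet{BK} needs. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Supplement.

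\section{Problem Description}\label{sec:problem}
Throughout, $1\le k\le n$, $p\ge1$ and $0<\sigma\le B$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. For $q\in[1,\infty]$, let $\cE_{q,k}(\sigma,B)$ be the supremum of $\E\|\bar\bX\|_\infty$ over all $k$-wise independent mean zero random vectors $\bX_1,\ldots,\bX_n$ in $\mathbb{R}^p$ with
\begin{equation}\label{eq:class}
\max_{1\le j\le p}\frac1n\sum_{i=1}^n\E[X_i^2(j)]\le\sigma^2
\qquad\text{and}\qquad
\Big(\frac1n\sum_{i=1}^n\E\|\bX_i\|_\infty^q\Big)^{1/q}\le B.
\end{equation}
For $q=\infty$, the second condition means that $\max_i\|\bX_i\|_\infty\le B$ almost surely. The quantity studied by \citet{BK} is $\cE_q(\sigma,B)=\cE_{q,n}(\sigma,B)$.

Let $\mathcal I_k$ be the set of pairs of non-negative integers $(m,l)$ with $1\le m+2l\le k$, and define
\[
R_k:=\min_{(m,l)\in\mathcal I_k}\left(p\Big/\binom nl\right)^{1/(2m+2l)}.
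\]

\begin{theorem}\label{thm:main}
For all $1\le k\le n$, $p\ge1$, $q\in[1,\infty]$ and $0<\sigma\le B$,
\[
\cE_{q,k}(\sigma,B)~\asymp~\cE_q(\sigma,B)+\min\{B,\sigma R_k\}.
\]
\end{theorem}

The proof is assembled in Section~\ref{pf:main} from the results of the next two sections. The following lemma, proved in Section~\ref{pf:three}, shows that at most three pairs $(m,l)$ matter when $k\le\ln(2p)$.

\begin{lemma}\label{lem:three}
If $2\le k\le\min\{n,\ln(2p)\}$ and $r=\lfloor k/2\rfloor$, then
\[
R_k\asymp\min\left\{p^{1/(2r)}\sqrt{k/n},\ \ \big(p\,(k/n)^r\big)^{1/(2k-2r)},\ \ p^{1/(2k)}\right\}.
\]
\end{lemma}

The first two terms coincide for even $k$, so odd $k$ has one more regime. For small $k$ the definition gives $R_1=\sqrt p$ and
\[
R_2\asymp\min\Big\{\sqrt{\frac pn},\,p^{1/4}\Big\},\qquad
R_3\asymp\min\Big\{\sqrt{\frac pn},\,\Big(\frac pn\Big)^{1/4},\,p^{1/6}\Big\},\qquad
R_4\asymp\min\Big\{\frac{p^{1/4}}{\sqrt n},\,p^{1/8}\Big\}.
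\]

We also recall the size of the first term in Theorem~\ref{thm:main}. For $q\in[2,\infty]$, put
\[
L=\ln(2p),\qquad\Lambda=\frac{B^2}{\sigma^2}\Big(\frac Ln\Big)^{1-2/q},\qquad
U=\sigma\sqrt{\frac Ln}\;\frac{(e+\Lambda)^{1/2}}{(\ln(e+\Lambda))^{1-1/q}}.
\]
Theorem 4.3 of \citet{BK}, in the form given by \citet[Theorem 2.2]{Chang}, states that
\begin{equation}\label{eq:BK}
\cE_q(\sigma,B)\lesssim\min\{B,U\}.
\end{equation}
The case $q=\infty$ follows by letting $q\to\infty$. For $2\le q<\infty$, \citet[Theorem 2.3]{Chang} proves the reverse inequality when $\Lambda\le\max\{e,2p\}$. For larger $\Lambda$ we have $U\lesssim Bn^{1/q-1}$, and one can take $\bX_2=\cdots=\bX_n=0$ and $\bX_1$ uniform on the $2p$ signed coordinate vectors of length $\min\{Bn^{1/q},\sigma\sqrt{np}\}$. Since $\E\|\bar\bX\|_2\le\sigma\sqrt{p/n}$ under independence, it follows that $\cE_q(\sigma,B)\asymp\min\{B,U,\sigma\sqrt{p/n}\}$. Thus Theorem~\ref{thm:main} is fully explicit for $2\le q<\infty$.

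\section{Lower Bounds under Bounded Envelope}\label{sec:lower}
\subsection{Random vectors with Bernoulli components}
If the $p$ columns of an $n\times p$ array are independent and each column is $k$-wise independent, then the rows are $k$-wise independent vectors. It is therefore enough to build one column whose mean is large with probability about $1/p$. For $x>0$, define
\[
\rho_k(x):=\min\left\{1,\ \min_{(m,l)\in\mathcal I_k}x^{-2m-2l}\binom nl^{-1}\right\},
\]
and note that $\rho_k(x)\ge1/p$ whenever $x\le R_k$.

\begin{theorem}\label{thm:example}
For all $1\le k\le n$ and $x>0$, there are exchangeable, $k$-wise independent, mean zero random variables $Y_1,\ldots,Y_n$, each taking two values, such that
\[
\E[Y_i^2]\le1,\qquad|Y_i|\le\max\{1,x\},\qquad\PP\Big(\frac1n\sum_{i=1}^nY_i\ge cx\Big)\ge c\,\rho_k(x).
\]
\end{theorem}

The proof (Section~\ref{pf:example}) adds a distant atom to a binomial law and restores its first $k$ moments by Lagrange interpolation.

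\subsection{A comparison with earlier constructions}
The link between $k$-wise independent bits and the moment problem was developed by \citet{BGP}. The largest probability that all $n$ bits equal one was estimated in a wide range of parameters by \citet{PYY}; see also \citet{BEKK}. For random signs, \citet{BS} showed that independence of order $\ln(1/\delta)$ is needed for a Hoeffding-type bound at level $\delta$. Theorem~\ref{thm:example} follows this approach and overlaps with these results in parts of its range. We prove it in full because we need one universal constant for all $n$, $k$ and $x$. The main new point is the converse in the next section: apart from the contribution of the $k$ largest summands, no other marginal laws behave worse than these two-point laws.

\section{Upper Bounds under Integrable Envelope}\label{sec:upper}
The Fuk--Nagaev inequality separates a few large summands from the rest of a sum. We begin with an inequality of this type that needs only $k$-wise independence and two moments.

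\begin{theorem}\label{thm:FN}
Let $X_1,\ldots,X_n$ be $k$-wise independent mean zero real random variables with $\sum_i\E[X_i^2]\le n\sigma^2$. Let $G_d$ denote the sum of the $d$ largest of $|X_1|,\ldots,|X_n|$. For every $(m,l)\in\mathcal I_k$ and $x>0$,
\[
\PP\Big(\Big|\sum_{i=1}^nX_i\Big|>G_{m+2l}+1000\,n\sigma x\Big)\le x^{-2m-2l}\binom nl^{-1}.
\]
In particular, $\PP(|\sum_iX_i|>G_k+1000\,n\sigma x)\le\rho_k(x)$.
\end{theorem}

The proof is in Section~\ref{pf:FN}. It applies Markov's inequality to the polynomial
\begin{equation}\label{eq:Pi}
\Pi(y)=\sum_{T\subset\{1,\ldots,n\},\,|T|=m}\Big(\prod_{i\in T}y_i^2\Big)\,e_l\big((y_i)_{i\notin T}\big)^2
\end{equation}
evaluated at truncated summands, where $e_l$ is the $l$-th elementary symmetric polynomial. Each monomial involves at most $m+2l$ variables but has degree $2m+2l$, which explains the form of $R_k$. Elementary symmetric polynomials were used for tail bounds under limited independence by \citet{SSS}, for non-negative variables. Their second moments for centered variables were used by \citet{GY}.

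It remains to control the largest summands in all coordinates at once. For $\bX=(\bX_1,\ldots,\bX_n)$, set
\[
G_k(\bX):=\max_{1\le j\le p}\ \max_{|T|\le k}\ \sum_{i\in T}|X_i(j)|.
\]
Let $\bX^*=(\bX_1^*,\ldots,\bX_n^*)$ consist of \emph{independent} vectors with $\bX_i^*$ distributed as $\bX_i$.

\begin{proposition}\label{prop:top}
If $\bX_1,\ldots,\bX_n$ are $k$-wise independent and integrable, then $\E[G_k(\bX)]\le C\,\E[G_k(\bX^*)]$.
\end{proposition}

We derive this from the theorem of \citet{PP} in Section~\ref{pf:top}. Combining the last two results gives the following comparison (Section~\ref{pf:compare}).

\begin{theorem}\label{thm:compare}
Let $\bX_1,\ldots,\bX_n$ be $k$-wise independent mean zero random vectors in $\mathbb{R}^p$ with $\max_jn^{-1}\sum_i\E[X_i^2(j)]\le\sigma^2$. Then
\[
\E\Big\|\frac1n\sum_{i=1}^n\bX_i\Big\|_\infty~\le~C\left(\E\Big\|\frac1n\sum_{i=1}^n\bX_i^*\Big\|_\infty+\sigma R_k\right).
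\]
\end{theorem}

No envelope condition appears here. Hence any bound on the expected maximum for independent vectors, such as the sub-Weibull bounds of \citet{Chang}, carries over at the cost of a constant factor and the term $\sigma R_k$.

\subsection{A comparison with the moment method}\label{sec:moments}
For even $k$, the moment method bounds $\E\|\sum_i\bX_i\|_\infty$ by $(p\max_j\E|\sum_iX_i(j)|^k)^{1/k}$. \citet{Skorski} found the exact order of the largest such moment for bounded variables with given variance, sharpening \citet{BR} and \citet{SSS}. Exact moments do not give the right maximal inequality, however. Take $k=4$, $q=\infty$, $B=1$, $n\ge p\ge4$ and $n\sigma^2=p^{-1/2}$. The fourth moment can exceed $p^{-1/2}$, so the method gives no better than $p^{1/8}$. Theorem~\ref{thm:main} and \eqref{eq:BK} give $n\,\cE_{\infty,4}(\sigma,1)\lesssim1$.

The same gain appears in one dimension. If $k$ is even, $|X_i|\le B$ and $t\ge2kB$, then Theorem~\ref{thm:FN} gives $\PP(|\sum_iX_i|>t)\le(Ckn\sigma^2/t^2)^{k/2}$, however small $n\sigma^2/B^2$ is.

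\subsection{Properties of the bound}
We can now say how much independence \eqref{eq:BK} needs.

\begin{corollary}\label{cor:threshold}
Let $q\in[2,\infty]$ and $k^*=\ln(2p)/\ln(e+\Lambda)$.
\begin{itemize}
\item[(a)] If $k\ge4k^*+2$, then $\cE_{q,k}(\sigma,B)\lesssim\min\{B,U\}$.
\item[(b)] If $k\le k^*/4$, then $\cE_{q,k}(\sigma,B)\gtrsim\min\{B,\,p^{1/(4k)}U\}$.
\end{itemize}
\end{corollary}

See Section~\ref{pf:threshold} for the proof. Whenever \eqref{eq:BK} is non-trivial, in the sense that $U=o(B)$, it therefore fails for $k=o(k^*)$. A larger ratio $B/\sigma$ lowers the amount of independence required.

When $\Lambda\to0$, the threshold can be located exactly. The function $J(\eta)=1+2\eta+e^{-2\eta}$ increases from $2$ to $\infty$ on $[0,\infty)$. For $0<\kappa\le1$, let $\eta_\kappa\ge0$ solve $J(\eta_\kappa)=2/\kappa$, and put
\[
\psi(\kappa)=\sqrt\kappa\,\cosh\eta_\kappa\quad(0<\kappa\le1),\qquad\qquad\psi(\kappa)=1\quad(1\le\kappa\le\infty).
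\]
For $\kappa<1$ we have $\psi(\kappa)^2=1+\kappa(\sinh2\eta_\kappa-2\eta_\kappa)/2>1$.

\begin{theorem}\label{thm:constant}
Fix $q\in(2,\infty]$. Along any sequence of parameters with $k\le n$, $\sigma\le B$, $p\to\infty$, $\Lambda\to0$ and $k/\ln p\to\kappa\in(0,\infty]$,
\[
\cE_{q,k}(\sigma,B)=\big(\psi(\kappa)+o(1)\big)\,\sigma\sqrt{\frac{2\ln p}{n}}.
\]
\end{theorem}

The proof is in Section~\ref{pf:constant}. Its upper bound uses the square of an orthogonal polynomial, a classical device from the moment problem that \citet{BGP} applied to bits. For comparison, the $k$-th Gaussian moment yields the constant $e^{1/\kappa}\sqrt{\kappa/(2e)}$, which reaches one only at $\kappa=2$. Half that much independence is in fact necessary and sufficient.

\section{Conclusions and Future Work}\label{sec:conclusion}
Under a variance bound and an envelope moment bound, replacing independence by $k$-wise independence adds $\min\{B,\sigma R_k\}$ to the worst case, up to universal constants. Bounded Bernoulli components already incur this whole cost, and heavy tails add nothing to it.

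We have not optimized the universal constants. The exact leading constant was found only for $\Lambda\to0$ and $k$ at least of order $\ln p$; we do not know it when $\Lambda$ has a positive limit. Also, the term $\sigma R_k$ in Theorem~\ref{thm:compare} ignores correlations between coordinates. Finding the worst $k$-wise independent coupling of \emph{given} marginal laws remains open.

\begin{thebibliography}{99}
\bibitem[Basu and Kuchibhotla(2025)]{BK}
Basu, S. and Kuchibhotla, A.~K. (2025). Maximal inequalities for independent random vectors. arXiv:2504.17885.

\bibitem[Bellare and Rompel(1994)]{BR}
Bellare, M. and Rompel, J. (1994). Randomness-efficient oblivious sampling. In \emph{Proc. 35th FOCS}, 276--287.

\bibitem[Benjamini et~al.(2012)]{BGP}
Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem[Berend et~al.(2024)]{BEKK}
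Berend, D., Ernst, P.~A., Kontorovich, A., and Kumar, R. (2024). Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv preprint.

\bibitem[Bun and Steinke(2015)]{BS}
Bun, M. and Steinke, T. (2015). Weighted polynomial approximations: limits for learning and pseudorandomness. In \emph{Proc. APPROX/RANDOM}.

\bibitem[Chang(2026)]{Chang}
Chang, W. (2026). Worst-case maximal inequalities for heavy-tailed random vectors. arXiv:2607.00261.

\bibitem[Gopalan and Yehudayoff(2014)]{GY}
Gopalan, P. and Yehudayoff, A. (2014). Inequalities and tail bounds for elementary symmetric polynomial with applications. arXiv:1402.3543.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[McDiarmid(1981)]{McD}
McDiarmid, C. (1981). General percolation and random graphs. \emph{Adv. Appl. Probab.}, 13:40--60.

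\bibitem[Montgomery-Smith(1990)]{MS}
Montgomery-Smith, S.~J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522.

\bibitem[Park and Pham(2024)]{PP}
Park, J. and Pham, H.~T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Ann. of Math.}, 199:1293--1321.

\bibitem[Peled et~al.(2011)]{PYY}
Peled, R., Yadin, A., and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms}, 38:502--525.

\bibitem[Saff and Totik(1997)]{ST}
Saff, E.~B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

\bibitem[Schmidt et~al.(1995)]{SSS}
Schmidt, J.~P., Siegel, A., and Srinivasan, A. (1995). Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.}, 8:223--250.

\bibitem[Skorski(2022)]{Skorski}
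Skorski, M. (2022). Tight Chernoff-like bounds under limited independence. arXiv:2209.01587.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Sharp Maximal Inequalities for $k$-wise Independent Random Vectors''
\end{center}

\section{Proofs of Results in Section 2}
\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
The triangle inequality and Jensen's inequality give $\cE_{q,k}(\sigma,B)\le B$. The conditions \eqref{eq:class} involve only the marginal laws, so Theorem~\ref{thm:compare} gives $\cE_{q,k}(\sigma,B)\lesssim\cE_q(\sigma,B)+\sigma R_k$. These two inequalities prove the upper bound.

Clearly $\cE_{q,k}(\sigma,B)\ge\cE_q(\sigma,B)$. Now apply Theorem~\ref{thm:example} with $x=\min\{R_k,B/\sigma\}$, and let the columns $(X_i(j))_{i\le n}$, $1\le j\le p$, be independent copies of $(\sigma Y_i)_{i\le n}$. The rows are $k$-wise independent. They satisfy \eqref{eq:class} because $\sigma\max\{1,x\}\le B$. Since $\rho_k(x)\ge1/p$,
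\[
\E\|\bar\bX\|_\infty\ge c\sigma x\big(1-(1-c/p)^p\big)\gtrsim\min\{B,\sigma R_k\}.\qed
\]

\subsection{Proof of Lemma~\ref{lem:three}}\label{pf:three}
Let $x$ be the minimum in the statement. The pairs $(0,r)$, $(k-2r,r)$ and $(k,0)$, together with $\binom nr\ge(n/k)^r$, show that $R_k\le x$. For the converse, consider the affine function
\[
F(m,l)=2(m+l)\ln x+l\ln(n/k)+k-m-2l.
\]
It is at most $1+\ln p$ at these three pairs and at $(0,0)$. The same bound then holds on their convex hull, which contains $\mathcal I_k$. As $\binom nl\le(n/k)^lk^l/l!\le(n/k)^le^k$, every $(m,l)\in\mathcal I_k$ satisfies
\[
x^{2(m+l)}\binom nl\le e^{F(m,l)+m+2l}\le p\,e^{3(m+l)}.
\]
Hence $R_k\ge e^{-3/2}x$.\qed

\section{Proofs of Results in Section 3}
\subsection{Proof of Theorem~\ref{thm:example}}\label{pf:example}
Let $A\ge2$ be a large universal constant and put $z=x/A$. Write $\bar Y=n^{-1}\sum_iY_i$.

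\paragraph{Case 1: $z\le\sqrt{k/n}$.} Take independent random signs. They satisfy $\PP(\sum_iY_i\ge u)\ge ce^{-Cu^2/n}$ for $0\le u\le n$ \citep{MS}. Hence $\PP(\bar Y\ge c_1z)\ge c_1e^{-nz^2/2}$ for a universal $c_1>0$. On the other hand, the choice $m=0$, $l=\lfloor nz^2/2\rfloor\le k/2$ gives
\[
\rho_k(x)\le\big(l/(nx^2)\big)^l\le e^{-l}\le e^{1-nz^2/2},
\]
which is also valid if $l=0$. This settles the case.

\medskip
In the other two cases we set
\[
\theta=\tfrac12\min\{1,z^{-2}\},\qquad\mu=n\theta,\qquad Y_i=\max\{1,z\}(\xi_i-\theta),
\]
where the $\xi_i$ are exchangeable, $k$-wise independent Bernoulli$(\theta)$ variables to be chosen. The conditions on the mean, variance and range of $Y_i$ then hold. We use the notation of Lemma~\ref{lem:interp}.

\paragraph{Case 2: $z>\sqrt{k/n}$ and $\mu<16k$.} We claim that all the $\xi_i$ can equal one with probability at least $\theta^ke^{-3\mu}$. If $k=n$, take them independent. Otherwise apply Lemma~\ref{lem:interp} with $y=n$, $h=1$ and $N_0=\{0,\ldots,k\}$. Here $|\ell_{0,w}|=\binom nw\binom{n-w-1}{k-w}$, and so
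\[
\frac{b(w)}{|\ell_{0,w}|}\ge\theta^k(1-\theta)^n\frac{(k-w)!}{\mu^{k-w}}\ge\theta^ke^{-2\mu}e^{-\mu}.
\]
This proves the claim. When all the $\xi_i$ equal one, $\bar Y\ge z/2$. Moreover, $\theta\ge z^{-2}/64$: this is clear for $z\ge1$, and for $z<1$ we have $n<32k$ and hence $z^2>1/32$. Therefore, for $A$ large enough,
\[
\PP(\bar Y\ge z/2)\ge(A^2e^{-48}/64)^kx^{-2k}\ge\rho_k(x).
\]

\paragraph{Case 3: $z>\sqrt{k/n}$ and $\mu\ge16k$.} Put
\[
r=\lfloor k/2\rfloor,\qquad h=\lfloor\sqrt{\mu/k}\rfloor,\qquad y=\lceil n(1+\min\{1,z\})/2\rceil.
\]
Then $y>\mu$, and $\sum_i\xi_i=y$ implies $\bar Y\ge z/2$. For $0\le a<h$, let $N_a$ consist of the points $\lfloor\mu\rfloor-a-ih$, $0\le i\le2r$, together with $0$ if $k$ is odd. Thus $|N_a|=k+1$. Each non-zero node belongs to only one $N_a$ and lies in $[\mu-2\sqrt{k\mu},\mu]\subset[\mu/2,\mu]$.

If $k$ is odd, then $\ell_{a,0}$ is a product of $2r+1$ negative factors. The node $0$ therefore imposes no constraint in Lemma~\ref{lem:interp}. Every non-zero node $w$ satisfies $y-w\le3n\min\{1,z\}$. Indeed, this is trivial for $z\ge1$, and for $z<1$ we have $y-w\le nz/2+1+\sqrt{2kn}$ and $nz>\sqrt{kn}\ge1$. Hence, for $w=\lfloor\mu\rfloor-a-ih$,
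\[
|\ell_{a,w}|\le\Big(\frac2\theta\Big)^{k-2r}\frac{(3n\min\{1,z\})^{2r}}{h^{2r}\,i!\,(2r-i)!}\le C^k\theta^{-(k-2r)}\Big(\frac{nz^2}k\Big)^r.
\]
We used $i!(2r-i)!\ge(r/e)^{2r}$, the bound $h^2r^2\ge k\mu/36$ for $r\ge1$, and $\min\{1,z\}^2=2z^2\theta$. Lemma~\ref{lem:binom} gives $h\,b(w)\ge he^{-8k}/\sqrt{8\mu}\ge c^k$. So Lemma~\ref{lem:interp} applies with
\[
\varepsilon=c_2^k\,\theta^{k-2r}\big(k/(nz^2)\big)^r,
\]
where $c_2>0$ does not depend on $A$. Let $m=k-2r$ if $z\ge1$, and $m=0$ otherwise. Then $\theta^{k-2r}\ge z^{-2m}/2$ and $2(m+r)\ge k-1$. Consequently, for $A\ge1/c_2$,
\[
\varepsilon\ge\tfrac12c_2^kA^{k-1}x^{-2(m+r)}\binom nr^{-1}\ge\tfrac12c_2\,\rho_k(x).\qed
\]

\section{Proofs of Results in Section 4}
For $(m,l)\in\mathcal I_k$ and $d=m+2l$, we have $d\le n$ and hence
\begin{equation}\label{eq:binom}
(d/n)^{m+l}\binom nl\le d^l/l!\le e^d\le e^{2(m+l)}.
\end{equation}

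\subsection{Proof of Theorem~\ref{thm:FN}}\label{pf:FN}
Put $d=m+2l$, $v=n\sigma^2$, $t=1000\,n\sigma x$ and $\beta=x^{-2(m+l)}\binom nl^{-1}$. We may assume $\beta<1$. By \eqref{eq:binom}, the number $\omega=d/(e^2nx^2)$ satisfies $\omega^{m+l}\le\beta$. Thus
\[
\omega<1,\qquad\omega^d\le\beta,\qquad dv/t^2=10^{-6}e^2\omega.
\]
Let $u=t/(100d)$, let $\phi(s)=\max\{-u,\min\{s,u\}\}$, and set $Y_i=\phi(X_i)-\E[\phi(X_i)]$. The $Y_i$ are $k$-wise independent and centered, with $|Y_i|\le2u$ and $\sum_i\E[Y_i^2]\le v$. Since $\E[X_i]=0$ and $(|s|-u)_+\le s^2/(4u)$,
\begin{equation}\label{eq:center}
\sum_i|\E[\phi(X_i)]|\le\frac v{4u}=\frac{25dv}t\le\frac t4.
\end{equation}

We first remove two events. Let $E_1$ be the event that at least $d$ of the $|X_i|$ exceed $u$. By $d$-wise independence, Lemma~\ref{lem:esp}(a) and Chebyshev's inequality,
\[
\PP(E_1)\le\frac{(v/u^2)^d}{d!}\le\Big(\frac{10^4e\,dv}{t^2}\Big)^d\le\frac\beta4.
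\]
Let $E_2=\{\sum_iY_i^2>t^2/(32d)\}$. Any $d$ of the $Y_i^2$ sum to at most $t^2/(2500d)$. So on $E_2$, Lemma~\ref{lem:esp}(a) gives $d!\,e_d(Y_1^2,\ldots,Y_n^2)\ge(t^2/(40d))^d$. The left side has expectation at most $v^d$, and hence $\PP(E_2)\le(40dv/t^2)^d\le\beta/4$.

Let $E_3$ be the event that $|\sum_iX_i|>G_d+t$ and neither $E_1$ nor $E_2$ occurs. On $E_3$ we have $\sum_i|X_i-\phi(X_i)|\le G_d$, so \eqref{eq:center} gives $|\sum_iY_i|\ge3t/4$. Thus, for every $T$ with $|T|=m$,
\[
\Big|\sum_{i\notin T}Y_i\Big|\ge\frac{3t}4-2mu\ge\frac t2,\qquad\text{and so}\qquad\sum_{i\notin T}Y_i^2\ge\frac{t^2}{4n}.
\]
Also $4l\max_i|Y_i|\le t/25$ and $8l\sum_iY_i^2\le t^2/8$. Lemma~\ref{lem:esp}(b) therefore gives $|e_l((Y_i)_{i\notin T})|\ge(t/4)^l/l!$ for all such $T$. Lemma~\ref{lem:esp}(a) gives $m!\,e_m(Y_1^2,\ldots,Y_n^2)\ge(t^2/(4n))^m$. With $\Pi$ as in \eqref{eq:Pi}, we conclude that
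\[
\Pi(Y)\ge\frac{(t^2/(4n))^m}{m!}\cdot\frac{(t/4)^{2l}}{(l!)^2}\qquad\text{on }E_3.
\]
Each monomial of $\Pi$ involves at most $d\le k$ variables, so its expectation factorizes. The cross terms in the squares vanish because the $Y_i$ are centered. Hence
\[
\E[\Pi(Y)]=\sum_{|T|=m}\Big(\prod_{i\in T}\E[Y_i^2]\Big)e_l\big((\E[Y_i^2])_{i\notin T}\big)\le\frac{v^{m+l}}{m!\,l!}.
\]
As $\Pi\ge0$, Markov's inequality yields $\PP(E_3)\le(16nv/t^2)^{m+l}\,l!/n^l\le\beta/4$. Adding the three probabilities proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:top}}\label{pf:top}
For a finite set $\Omega$ and $0<\theta<1$, let $\Omega_\theta$ contain each point of $\Omega$ independently with probability $\theta$. We use the following theorem of \citet{PP}.
\begin{quote}
There is a universal constant $K$ with this property. Let $F(S)=\max_{\lambda\in\mathcal T}\sum_{s\in S}\lambda_s$ for $S\subset\Omega$, where $\mathcal T\subset[0,\infty)^\Omega$ is finite and $F\not\equiv0$. Then there is a family $\mathcal G$ of subsets of $\Omega$ such that $\sum_{I\in\mathcal G}\theta^{|I|}\le1/2$, and every $S$ with $F(S)\ge K\,\E[F(\Omega_\theta)]$ contains a member of $\mathcal G$.
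\end{quote}

\paragraph{Step 1: discretization and truncation.} Choose Borel maps $h_i:[0,1)\to\mathbb{R}^p$ that send the uniform law to the law of $\bX_i$. Using independent extra randomness for each $i$, draw $V_i$ from the uniform law conditioned on $h_i(V_i)=\bX_i$. The $V_i$ are uniform and $k$-wise independent. Since $|G_k(\bX)-G_k(\bX')|\le\sum_i\|\bX_i-\bX_i'\|_\infty$, approximation in $L_1$ lets us assume that each $h_i$ is a dyadic step function.

Let $a=\E[G_k(\bX^*)]$, which we may take to be positive. By Markov's inequality, $\PP(\max_i\|\bX_i^*\|_\infty\le2a)\ge1/2$. Considering the disjoint events on which only the $i$-th vector has norm above $2a$, we get
\[
a\ge\E\max_i\|\bX_i^*\|_\infty\ge\frac12\sum_i\E\big[\|\bX_i\|_\infty\one\{\|\bX_i\|_\infty>2a\}\big].
\]
So replacing $h_i$ by $h_i\one\{\|h_i\|_\infty\le2a\}$ lowers $\E[G_k(\bX)]$ by at most $2a$. It now suffices to show $\E[G_k(\bX)]\le Ca$ when $\|h_i\|_\infty\le2a$ everywhere and $\E[G_k(\bX^*)]\le a$. This is trivial if $k=1$ or if all the $h_i$ vanish, so assume otherwise.

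\paragraph{Step 2: passage to selectors.} Fix an integer $u\ge1$. Choose $N>u$ such that all the $h_i$ are constant on each of $N$ equal subintervals of $[0,1)$, and identify these intervals with $1,\ldots,N$. Let $\Omega=\{1,\ldots,n\}\times\{1,\ldots,N\}$, and call $\{i\}\times\{1,\ldots,N\}$ its $i$-th row. Call $T\subset\Omega$ admissible if $|T|\le k$ and $T$ has at most one point in each row. Define
\[
F(S)=\max_{1\le j\le p}\ \max_{T\subset S\text{ admissible}}\ \sum_{(i,w)\in T}|h_i(w)(j)|.
\]
This function has the form required in the quoted theorem, and it is monotone and subadditive. Moreover, $G_k(\bX)=F(\Xi)$ for $\Xi=\{(i,V_i):1\le i\le n\}$, and
\begin{equation}\label{eq:spread}
\PP(I\subset\Xi)\le N^{-|I|}\qquad\text{whenever }|I|\le k.
\end{equation}

We claim that $F(\Omega_{1/N})$ is stochastically smaller than $G_k(\bX^*)$. Following an idea of \citet{McD}, replace the rows of $\Omega_{1/N}$ one at a time by a single independent uniform point. Given the other rows, the event $\{F>t\}$ either holds regardless of row $i$, or holds exactly when row $i$ contains a selected point from a certain set $H$. In the second case, its probability is at most $|H|/N$ before the replacement and equals $|H|/N$ after it. This proves the claim. Since $\Omega_{u/N}$ can be written as a union of $u$ sets, each distributed as $\Omega_{1/N}$, subadditivity gives $\E[F(\Omega_{u/N})]\le ua$.

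\paragraph{Step 3: the tail bound.} Let $\mathcal G$ be the family given by the quoted theorem for $\theta=u/N$. It does not contain the empty set. Let $\Omega'$ be the union of its one-point members, so that $|\Omega'|/N\le1/(2u)$.

Suppose that $F(\Xi)\ge(Ku+2)a$, and let $T\subset\Xi$ be an admissible set attaining $F(\Xi)$. If $\Xi$ has at most one point in $\Omega'$, then $F(T\setminus\Omega')\ge Kua$. In that case $T\setminus\Omega'$ contains some $I\in\mathcal G$, and necessarily $2\le|I|\le k$. By \eqref{eq:spread},
\[
\PP\big(G_k(\bX)\ge(Ku+2)a\big)\le\frac{|\Omega'|^2}{2N^2}+\sum_{I\in\mathcal G,\ |I|\ge2}N^{-|I|}\le\frac1{8u^2}+\frac1{2u^2}.
\]
Summing over $u\ge1$ gives $\E[G_k(\bX)]\le Ca$.\qed

\subsection{Proof of Theorem~\ref{thm:compare}}\label{pf:compare}
Let $(m,l)$ attain the minimum defining $R_k$ and put $d=m+2l$. By Theorem~\ref{thm:FN} and the union bound, for $x\ge R_k$,
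\[
\PP\Big(\Big\|\sum_i\bX_i\Big\|_\infty>G_d(\bX)+1000\,n\sigma x\Big)\le(R_k/x)^{2(m+l)}\le(R_k/x)^2.
\]
Integrate in $x$ and apply Proposition~\ref{prop:top} with $d$ in place of $k$. This gives
\[
\E\Big\|\sum_i\bX_i\Big\|_\infty\le C\,\E[G_d(\bX^*)]+2000\,n\sigma R_k.
\]
Let $u=\sigma\sqrt{n/(4d)}$ and $\varphi(s)=(|s|-u)_+$. Then $G_d(\bX^*)\le du+\max_j\sum_i\varphi(X_i^*(j))$, and $\sum_i\E[\varphi(X_i^*(j))]\le n\sigma^2/(4u)$ for every $j$. The function $\varphi$ is $1$-Lipschitz and vanishes at zero. Symmetrization, contraction and desymmetrization \citep[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor of two, so
\[
\E[G_d(\bX^*)]\le\sigma\sqrt{nd}+8\,\E\Big\|\sum_i\bX_i^*\Big\|_\infty.
\]
Finally, \eqref{eq:binom} gives $\sqrt{d/n}\le eR_k$. Dividing by $n$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{pf:threshold}
Write $\lambda=\ln(e+\Lambda)\ge1$, so that $U=\sigma\sqrt{L/n}\,e^{\lambda/2}\lambda^{1/q-1}$.

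(a) Take $m=0$ and $l=\lceil2L/\lambda\rceil\le k/2$. Then $R_k\le p^{1/(2l)}\sqrt{l/n}\lesssim e^{\lambda/4}\sqrt{L/n}\lesssim U/\sigma$. Now apply Theorem~\ref{thm:main} and \eqref{eq:BK}.

(b) Lemma~\ref{lem:three} gives $R_k\gtrsim p^{1/(2k)}\sqrt{k/n}$, and this is also true for $k=1$. With $s=L/k\ge4\lambda$, we obtain
\[
\sigma R_k\gtrsim\sigma\sqrt{L/n}\;e^{s/2}s^{-1/2}\ge Ue^{3s/8}s^{-1/2}\gtrsim Ue^{s/4}\ge p^{1/(4k)}U.
\]
Theorem~\ref{thm:main} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:constant}}\label{pf:constant}
The assumptions $\sigma\le B$ and $\Lambda\to0$ imply $L=o(n)$. We use two classical facts; see \citet{ST}. First, let $\nu$ be the semicircle law, with density $\sqrt{4-s^2}/(2\pi)$ on $[-2,2]$. Its potential $V(s)=\int\ln|s-s'|\,d\nu(s')$ satisfies
\begin{equation}\label{eq:potential}
2V(s)=s^2/2-1\quad(|s|\le2),\qquad\qquad2V(2\cosh\eta)=J(\eta)-1\quad(\eta\ge0).
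\end{equation}
Second, define the monic Hermite polynomials by $e^{zs-z^2/2}=\sum_rH_r(s)z^r/r!$. The zeros of $s\mapsto H_r(s\sqrt r)$ lie symmetrically in $(-2,2)$, and their empirical law converges to $\nu$.

\paragraph{Upper bound.} Since $\cE_{q,k}(\sigma,B)$ is non-increasing in $k$, we may assume $\kappa\le1$. Let $r=\lfloor k/2\rfloor$ and $\delta=\sqrt{\Lambda/L}$, so that $\delta\sqrt r\to0$. Given vectors satisfying \eqref{eq:class}, put $\bX_i'=\bX_i/(\sigma\sqrt n)$, and let $\bY_i$ be $\bX_i'\one\{\|\bX_i'\|_\infty\le\delta\}$ minus its mean. For finite $q$, the envelope condition reads $\sum_i\E\|\bX_i'\|_\infty^q\le L\delta^q$. For $q=\infty$, it reads $\|\bX_i'\|_\infty\le\delta$. In both cases,
\[
\E\Big\|\sum_i(\bX_i'-\bY_i)\Big\|_\infty\le2L\delta=o(\sqrt L).
\]
Let $Z_j$ be $\sum_iY_i(j)$ plus an independent centered Gaussian variable with variance $1-\sum_i\E[Y_i^2(j)]$. By Jensen's inequality, it suffices to bound $\E\max_j|Z_j|$.

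Fix $j$. The first $k$ moments of $Z_j$ equal those of the variable $Z^*$ built in the same way from independent summands. For complex $\zeta$ with $|\zeta|\le2\sqrt r$, Taylor expansion gives
\[
\ln\E e^{\zeta Y_i(j)}=\E[Y_i^2(j)]\big(\zeta^2/2+O(\delta|\zeta|^3)\big).
\]
Hence $\E e^{\zeta Z^*}=e^{\zeta^2/2+o(r)}$, uniformly in $\zeta$, $j$ and the law of the vectors. Now $\E[H_r(Z^*)^2]/(r!)^2$ is the coefficient of $z^rw^r$ in $\E e^{(z+w)Z^*-z^2/2-w^2/2}$. On $|z|=|w|=\sqrt r$, this function equals $e^{zw+o(r)}$. Cauchy's estimate and Stirling's formula therefore give
\[
\E[H_r(Z_j)^2]\le(r!)^2r^{-r}e^{r+o(r)}=r^re^{-r+o(r)}.
\]

Fix $\eta>\eta_\kappa$ and let $x=2\sqrt r\cosh\eta$. By \eqref{eq:potential} and the convergence of the zeros, $H_r(x)^2=r^re^{r(J(\eta)-1)+o(r)}$. Pairing opposite zeros shows that $|H_r(t)|\ge(|t|/x)^rH_r(x)$ for $|t|\ge x$. So, for all $t\ge x$,
\[
\PP\big(\max_j|Z_j|\ge t\big)\le p\,e^{-rJ(\eta)+o(r)}(x/t)^{2r}.
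\]
The prefactor tends to zero because $J(\eta)>2/\kappa$. Hence $\E\max_j|Z_j|\le(1+o(1))x$, and $x\sim\sqrt{2\kappa L}\cosh\eta$. Let $\eta\downarrow\eta_\kappa$.

\paragraph{Lower bound.} Let $b$ be the Binomial$(n,1/2)$ mass function. By Lemma~\ref{lem:binom} and $L=o(n)$,
\begin{equation}\label{eq:local}
b(w)\ge n^{-1/2}\exp\Big(-\frac{(2w-n)^2}{2n}-o(L)\Big)\qquad\text{uniformly for }|2w-n|=O(\sqrt{nL}).
\end{equation}
Fix $\tau\in(0,1)$. Summing \eqref{eq:local} over $\lfloor\sqrt{n/L}\rfloor$ consecutive values shows that a sum of $n$ independent signs exceeds $\tau\sqrt{2nL}$ with probability at least $p^{-\tau^2-o(1)}$. Taking $p$ independent columns, multiplying by $\sigma$, and letting $\tau\uparrow1$ proves the lower bound for $\kappa\ge1$.

Now let $\kappa<1$, fix $0<\eta<\eta_\kappa$, and put $r=k/2$. Let $s(w)=(2w-n)/\sqrt{nr}$, and let $y$ be the least integer with $s(y)\ge2\cosh\eta$. For $0\le i\le k$, let $s_i$ be the quantile of $\nu$ at level $(i+1/2)/(k+1)$, and let $w_i$ be the least integer with $s(w_i)\ge s_i$. Set
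\[
h=\big\lfloor\sqrt{nr}/(4k)\big\rfloor\asymp\sqrt{n/k},\qquad N_a=\{w_0+a,\ldots,w_k+a\}\quad(0\le a<h).
\]
We have $s(w_i+a)\in[s_i,s_i+1/(2k)]$. The density of $\nu$ is at most $1/\pi$, so $s_{i+1}-s_i\ge\pi/(k+1)$. Hence, eventually, $y\le n$, the $N_a$ are disjoint subsets of $\{0,\ldots,y-1\}$, and the points of each $s(N_a)$ are at least $1/k$ apart. Their empirical laws converge to $\nu$ uniformly in $a$.

We claim that, uniformly in $a$ and $i$, for $w=w_i+a$,
\begin{equation}\label{eq:lagrange}
\ln|\ell_{a,w}|\le k\big(V(2\cosh\eta)-V(s_i)\big)+o(k)=rJ(\eta)-rs_i^2/2+o(r).
\end{equation}
The ratio $\ell_{a,w}$ is unchanged when all points are mapped by $s$. The logarithm of its numerator is then $kV(2\cosh\eta)+o(k)$, by weak convergence. For the denominator, fix $\gamma>0$. The function $\ln\max\{|\cdot|,\gamma\}$ is Lipschitz, so
\[
\sum_{w'\in N_a\setminus\{w\}}\ln\max\{|s(w)-s(w')|,\gamma\}\ge kV(s_i)-o(k)
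\]
uniformly. By the separation of the points, dropping the maximum with $\gamma$ lowers this sum by at most $2\sum_{1\le j\le\gamma k}\ln(\gamma k/j)\le2\gamma k$. Since $\gamma$ is arbitrary, \eqref{eq:lagrange} follows; its equality is \eqref{eq:potential}.

By \eqref{eq:local}, $h\,b(w)\ge e^{-rs_i^2/2-o(r)}$. So Lemma~\ref{lem:interp} applies with $\varepsilon=e^{-rJ(\eta)-o(r)}$. As $J(\eta)<2/\kappa$, we have $p\varepsilon\to\infty$. Take $p$ independent columns distributed as $(\sigma(2\xi_i-1))_{i\le n}$. With probability tending to one, some column has mean at least
\[
2\sigma\sqrt{r/n}\,\cosh\eta=(1+o(1))\,\sigma\sqrt{2\kappa L/n}\,\cosh\eta.
\]
Let $\eta\uparrow\eta_\kappa$.\qed

\section{Auxiliary Lemmas and their proofs}
\begin{lemma}\label{lem:interp}
Let $b$ be the Binomial$(n,\theta)$ mass function and let $y\in\{0,\ldots,n\}$. Let $N_0,\ldots,N_{h-1}$ be subsets of $\{0,\ldots,n\}\setminus\{y\}$ with $k+1$ points each. For $w\in N_a$, put
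\[
\ell_{a,w}=\prod_{w'\in N_a\setminus\{w\}}\frac{y-w'}{w-w'}.
\]
Suppose that $\varepsilon>0$ satisfies $\varepsilon\sum_{a:\,w\in N_a}\ell_{a,w}\le h\,b(w)$ for all $w$. Then there are exchangeable, $k$-wise independent Bernoulli$(\theta)$ variables $\xi_1,\ldots,\xi_n$ with $\PP(\sum_i\xi_i=y)\ge\varepsilon$.
\end{lemma}
\begin{proof}
The measure $b+(\varepsilon/h)\sum_a(\delta_y-\sum_{w\in N_a}\ell_{a,w}\delta_w)$ is non-negative and has mass at least $\varepsilon$ at $y$. By Lagrange's formula, it gives every polynomial of degree at most $k$ the same integral as $b$ does. In particular, it is a probability measure. Draw $M$ from it, and set $\xi_i=1$ on a uniformly chosen set of $M$ indices and $\xi_i=0$ elsewhere. For $|T|=j\le k$,
\[
\E\prod_{i\in T}\xi_i=\E\binom Mj\Big/\binom nj=\theta^j.
\]
These moments determine the joint law of any $k$ of the variables.
\end{proof}

\begin{lemma}\label{lem:binom}
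Let $b$ be the Binomial$(n,\theta)$ mass function, and let $\mathrm{KL}$ denote the relative entropy between Bernoulli laws. For integers $0<w<n$,
\[
b(w)\ge\frac{e^{-n\,\mathrm{KL}(w/n\,\|\,\theta)}}{\sqrt{8w}}\ge\frac1{\sqrt{8w}}\exp\Big(-\frac{(w-n\theta)^2}{n\theta(1-\theta)}\Big).
\]
Moreover, $\mathrm{KL}((1+s)/2\,\|\,1/2)=s^2/2+O(s^4)$ for $|s|\le1$.
\end{lemma}
\begin{proof}
Stirling's formula gives the standard estimate $\binom nw(w/n)^w(1-w/n)^{n-w}\ge(8w(1-w/n))^{-1/2}$, and hence the first inequality. The second holds because relative entropy is at most the $\chi^2$ divergence. The last statement is a Taylor expansion.
\end{proof}

\begin{lemma}\label{lem:esp}
Let $e_j$ denote the $j$-th elementary symmetric polynomial, with $e_0=1$.
\begin{itemize}
\item[(a)] If $a_1,\ldots,a_n\ge0$ and $j\le n$, then $j!\,e_j(a)\le(\sum_ia_i)^j$. If in addition $\sum_{i\notin T}a_i\ge s\ge0$ for every $T$ with $|T|=j$, then $j!\,e_j(a)\ge s^j$.
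\item[(b)] Let $y$ be a finite real sequence with $s=|\sum_iy_i|>0$. If $4l\max_i|y_i|\le s$ and $8l\sum_iy_i^2\le s^2$, then $|e_l(y)|\ge(s/2)^l/l!$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $j!\,e_j(a)$ as the sum of $a_{i_1}\cdots a_{i_j}$ over ordered tuples of distinct indices, and sum out one index at a time.

(b) We may assume $l\ge1$ and, changing signs if necessary, $\sum_iy_i=s$. We show by induction that $e_j\ge s\,e_{j-1}/(2j)>0$ for $1\le j\le l$. The case $j=1$ is clear. If the claim holds below $j$, then $0<e_{j-a}\le(2l/s)^{a-1}e_{j-1}$ for $1\le a\le j$. Newton's identity $je_j=\sum_{a=1}^j(-1)^{a-1}e_{j-a}\sum_iy_i^a$ now gives
\[
je_j\ge e_{j-1}\left(s-\sum_{a\ge2}\Big(\frac{2l}s\Big)^{a-1}\frac{s^2}{8l}\Big(\frac s{4l}\Big)^{a-2}\right)=\frac s2\,e_{j-1}.
\]
Multiplying these inequalities over $j\le l$ proves the lemma.
\end{proof}

\end{document}
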